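# Asymptotic equivalence for density estimation with singularities at unknown locations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Univariate density estimation is shown to be asymptotically equivalent, in the sense of Le Cam, to a regression problem supplemented with a few raw observations around each singular point and in both tails. The regression may have exponential responses, with the observations as covariates, or Gaussian white noise. The density may be unbounded, jump or vanish. Its support is unknown, as are the number, positions and shapes of its at most $K$ singularities. These must be separated by probability $n^{-1/2}$ and stay visible at fine scales. Between them, a scale invariant Hölder condition of order $\beta\in(1/2,1]$ is assumed. With of the order of $m$ raw observations per singularity, where $m_0\le m\le n^{1/3}$ for a constant $m_0$, the Le Cam distance to the white noise version has the exact order $\min\{1,\sqrt{K+1}\,m^{-(2\beta-1)/(4\beta+2)}\}$. The upper bound covers all log-concave densities on the line, with an absolute constant. The raw observations cannot be dispensed with: for a power law pole at an unknown position, no Gaussian shift experiment is equivalent to the sample.

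**keywords** Le Cam distance, spacings, singularities, white noise, Poisson process, multiscale

## 1 Introduction

This paper identifies regression experiments that carry asymptotically the same information as a sample from a density with singular points at unknown locations. The question comes from Jansen [2023], who estimates such densities by treating the spacings between order statistics as exponential responses, with the observations as covariates. That reformulation is supported by a limit law for a single spacing from a smooth density, and its asymptotic analysis is left open. In particular, it is not known whether the regression is the same statistical problem as the original one, least of all near the singularities for which it was designed.

Le Cam's distance [Le Cam, 1986] makes this question precise. If it tends to zero, then every procedure in one experiment has a counterpart in the other with asymptotically the same risk, for every bounded loss. This is stronger than a risk bound for one estimator under one loss. Bounds of the latter kind are available in Hellinger loss under weak assumptions [Baraud and Birgé, 2016, Sart, 2024, Compton and Li, 2026].

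Two lines of work on limit experiments are relevant. The first starts with Nussbaum [1996], who proved that density estimation on $[0,1]$ is equivalent to the white noise model

$$dY(x)=2\sqrt{nf(x)}\,dx+dB(x),\tag{1}$$

for densities bounded away from zero in a Hölder ball of order $\beta>1/2$. The threshold $1/2$ is sharp [Brown and Zhang, 1998]. Brown et al. [2004] gave an explicit multiscale map between the experiments. Mariucci [2016] allowed a known irregular factor in the density. Ray and Schmidt-Hieber [2018] found the order of the distance for small Hölder densities. None of these results allows a pole, a jump or an end point of the support at an unknown position.

The second line deals with irregular problems, whose limits are Poisson experiments. Ibragimov and Has'minskii [1981] treat the position of a jump or a pole in a parametric family, and Meister and Reiß [2013] treat regression with discontinuous error densities. On finite parameter sets, limits of independent sampling are known to factor into a Gaussian and a Poisson part [Le Cam, 1986].

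The densities of Jansen [2023] need both parts at once, uniformly over an infinite dimensional class. Theorem 1 provides such a decomposition. It assumes a Hölder condition of order $\beta\in(1/2,1]$ between singularities that are separated and visible at fine scales. No bounds on the density or its support are imposed, and the singularities have no parametric form. If their number is bounded, then the Poisson part consists of a number of observations that may grow arbitrarily slowly. All other observations can be exchanged for an exponential regression or for (1). To my knowledge this is the first asymptotic equivalence for nonparametric density estimation with unknown poles, jumps or support.

Three ingredients are borrowed. The transform used within a regular cell is that of Brown et al. [2004]. The passage to a random sample size follows Le Cam [1974] and Low and Zhou [2007]. The lower bound adapts the strategy of Ray and Schmidt-Hieber [2018]. The new element is a way of choosing the Poisson regions and the regular cells from the data without disturbing the law of the data and without setting any observations aside.

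**Section 2** defines the densities and the experiments and states the main result. **Section 3** locates the singularities and arrives at the exponential regression. **Section 4** constructs the map onto white noise. **Section 5** contains the lower bounds, and **Section 6** discusses the scope of the results. The longer proofs are in the appendices.

## 2 Singular densities and their limit experiments

### 2.1 The class of densities

Let $f$ be a density on $\mathbb R$, with distribution function $F$ and quantile function $Q$. For a function $G$ and an interval $I$, denote the residual of the best linear fit by

$$R(G;I)=\inf_{c_0,c_1}\ \sup_{x\in I}|G(x)-c_0-c_1x|.$$

**Definition 1** *Fix $\beta\in(1/2,1]$, $L>0$ and $\gamma\in(0,1/10]$. The class $\mathcal F_{n,K}$ consists of the densities for which there are levels $0=s_0<s_1<\dots<s_{k+1}=1$, with $k\le K$ and $s_{j+1}-s_j\ge n^{-1/2}$, such that the following holds.*

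*(A1) On each $(s_j,s_{j+1})$ the function $Q$ has a continuous positive derivative $q=1/f(Q)$. For $u,u'$ in that interval, and with $d(u)=\min_i|u-s_i|$,*

$$|\log q(u)-\log q(u')|\le L\left(\frac{|u-u'|}{\min\{d(u),d(u')\}}\right)^{\beta}.$$

*(A2) For $1\le j\le k$ and $0<r<n^{-1/2}$,*

$$R\big(F;[Q(s_j-r),Q(s_j+r)]\big)\ge\gamma r .$$

The function $q$ is the mean response in the regression on spacings. For $k=0$ and $\beta=1$, (A1) is essentially the condition of Csörgő and Révész [1978]. Assumption (A2) says that a singularity does not fade under magnification. It fails at any level around which $Q$ has a continuous positive derivative, so the levels $s_j$ are determined by $f$. The class is invariant under affine maps of the line. It includes the following examples.

1. Every log-concave density belongs to the class, with $K=0$ and $\beta=L=1$. Indeed, $1/q$ is then positive and concave [Bobkov, 1996], so $q(u')/q(u)\le1+|u-u'|/d(u')$.
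2. Let $f(x)\propto|x-\tau|^{-p}$ on $[0,1]$, with $p<1$ and $p\ne0$. The case $p=1/2$ is the test case of Jansen [2023]. Here $q(u)\propto|u-F(\tau)|^{p/(1-p)}$, so (A1) holds with $\beta=1$ and $L=|p|/(1-p)$. By scaling, (A2) holds with $\gamma$ depending only on $p$, whenever $n^{-1/2}\le F(\tau)\le1-n^{-1/2}$.
3. For suitable constants and large $n$, the class also admits jumps, gaps in the support, Pareto tails, and power laws on $[0,1]$ multiplied by a positive Hölder function.

We call $nF(x)$ the *rank* of $x$, and $nF(I)$ the *size* of an interval $I$. We write $\sigma_j=ns_j$ and $D(x)=\min_j|nF(x)-\sigma_j|$. Furthermore,

$$\alpha=\frac{2\beta}{2\beta+1},\qquad \kappa=\alpha-\frac12=\frac{2\beta-1}{4\beta+2}\le\frac16,\qquad\text{so that}\quad(1-\alpha)\beta=\frac\alpha2 .$$

Unless stated otherwise, the positive constants $c$, $C$ and $m_0$ depend only on $\beta$, $L$ and $\gamma$. Throughout, $m_0$ is sufficiently large and $m_0\le m\le n^{1/3}$. In particular, $\sqrt n\ge m^{3/2}$.

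### 2.2 Regression experiments with windows

The deficiency of an experiment $(P_f)$ with respect to $(P_f')$ is

$$\inf_T\ \sup_f\ \sup_A|TP_f(A)-P'_f(A)|,$$

where $T$ runs over the Markov kernels. The Le Cam distance $\Delta$ is the larger of the two deficiencies. The parameter set is $\mathcal F_{n,K}$. The experiment $\mathcal E_n$ consists of $n$ independent observations from $f$.

Let $U_j,U_j'$ be independent and uniform on $[m,2m]$. Define the *cut points*

$$a_j=Q(s_j+U_j/n),\qquad a_j'=Q(s_{j+1}-U_j'/n),\qquad j=0,\dots,k.$$

The intervals $[a_j,a_j']$ are called *regular*. Their complement $W$ consists of $k+2$ *windows*, one around each singularity and one in each tail. Its size is at most $4m(k+1)$.

**Definition 2** *In both $\mathcal R_{n,m}$ and $\mathcal H_{n,m}$ one observes the cut points and a Poisson process with intensity $nf$ on $W$. The following is observed in addition on each regular interval, all parts being independent given the cut points.*

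*In $\mathcal R_{n,m}$, the points $\xi_i\le a_j'$ of the sequence*

$$\xi_0=a_j,\qquad \xi_i=\xi_{i-1}+Y_i/n,$$

*where, given the past, the response $Y_i$ is exponential with rate $f(\xi_{i-1})$.*

*In $\mathcal H_{n,m}$, the white noise model (1).*

The experiment $\mathcal R_{n,m}$ is a generative version of the regression of Jansen [2023]. The covariate is the left end of a spacing instead of its midpoint, so that it is known before the response is drawn.

### 2.3 The main result

**Theorem 1** *For all $K\ge0$ and $m_0\le m\le n^{1/3}$, it holds on $\mathcal F_{n,K}$ that*

$$c\min\{1,\sqrt{K+1}\,m^{-\kappa}\}\le\Delta(\mathcal E_n,\mathcal H_{n,m})\le C\sqrt{K+1}\,m^{-\kappa}.$$

*The upper bound also holds for $\Delta(\mathcal E_n,\mathcal R_{n,m})$.*

**Proof.** The upper bounds follow from Propositions 1 to 4 and the triangle inequality, since each of $n^{-\kappa/2}\log^{3/2}n$, $m^{-1/4}\log m$ and $m^{1/2-\beta}$ is at most $Cm^{-\kappa}$. The lower bound is Proposition 5. □

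Within the stated range, $\mathcal E_n$ and $\mathcal H_{n,m}$ are thus asymptotically equivalent if and only if

$$m\big/(K+1)^{(2\beta+1)/(2\beta-1)}\to\infty.$$

The sample size does not enter this condition. For log-concave densities, white noise together with of the order of $m$ extreme observations reproduces the sample up to $Cm^{-1/6}$, where $C$ is an absolute constant.

The theorem also transfers procedures that were designed for plain white noise. Let $G_f$ be the law of (1) on the whole line, and let $\Phi$ be the standard normal distribution function.

**Corollary 1** *Under the conditions of Theorem 1, there is a randomised function $\widetilde Y$ of the sample such that, for all $f\in\mathcal F_{n,K}$ and all events $A$,*

$$P_f(\widetilde Y\in A)\le\Phi\Big(\Phi^{-1}(G_f(A))+4\sqrt{m(K+1)}\Big)+C\sqrt{K+1}\,m^{-\kappa}.$$

**Proof.** Map the sample to $\mathcal H_{n,m}$ and fill the windows with pure noise. In $\mathcal H_{n,m}$, given the cut points, this produces (1) with the drift removed on $W$. The removed drift has squared norm $4nF(W)\le16m(K+1)$. The Neyman-Pearson lemma gives the first term, and Theorem 1 the second. □

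For fixed $K$, consider a white noise procedure whose probability of failure tends to zero uniformly on a subclass of $\mathcal F_{n,K}$. Applied to $\widetilde Y$, it has the same property if $m\to\infty$ slowly enough. Bounds in probability on any loss therefore carry over, including their constants.

## 3 From the sample to exponential regression

### 3.1 A random sample size

Let $\mathcal P_n$ be the experiment of observing a Poisson process with intensity $nf$ on $\mathbb R$.

**Proposition 1** *We have $\Delta(\mathcal E_n,\mathcal P_n)\le C\sqrt{K+1}\,n^{-\kappa/2}\log^{3/2}n$.*

**Proof.** See Appendix A. □

### 3.2 Multiscale location of the singularities

Let $X_{(1)}<\dots<X_{(N)}$ be the Poisson points, and let $\mathsf N(x)$ be the number of points not exceeding $x$. Denote by $i_j$ the number of points with rank at most $\sigma_j$, so that $i_0=0$ and $i_{k+1}=N$.

Let $\mathcal B$ be the set of powers of two between $\sqrt m$ and $\sqrt n/20$, with smallest element $b_*$ and largest element $b^*$. An index $i$ is called *persistent* if, for every $b\in\mathcal B$, we have $2b<i\le N-2b$ and

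$$R\big(\mathsf N;[X_{(i-2b)},X_{(i+2b)}]\big)\ge\gamma b/2.\tag{2}$$

Recognising a singularity by large details at all scales is a familiar idea from wavelet analysis [Mallat and Hwang, 1992]. List the persistent indices in increasing order. Retain the first one, as well as those that exceed their predecessor by more than $b^*$. Together with $0$ and $N$, the retained indices form a sequence $\hat\imath_0<\hat\imath_1<\cdots$.

**Lemma 1** *With probability at least $1-C(K+1)e^{-c\sqrt m}$, this sequence has exactly $k+2$ elements, and $|\hat\imath_j-i_j|\le C\sqrt m$ for all $j$.*

**Proof.** See Appendix B. □

Cutting the data at estimated positions would change their law. The estimation error is therefore hidden under a much wider random displacement. Put $b=\lceil\sqrt m\rceil$. To imitate $a_j$, draw $l$ uniformly from $\{b,\dots,2b-1\}$, and then draw a uniform point in

$$\big[X_{(\hat\imath_j+lb)},\,X_{(\hat\imath_j+lb+b)}\big].$$

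To imitate $a_j'$, do the same to the left of $\hat\imath_{j+1}$. All draws are independent. If the recipe is not well defined, the output is arbitrary.

The resulting points are nearly independent of the data from which they were computed. Let $\mathcal P_{n,m}$ be the experiment in which one observes the Poisson process together with independent cut points as in Section 2.2.

**Proposition 2** *We have $\Delta(\mathcal P_n,\mathcal P_{n,m})\le C\sqrt{K+1}\,m^{-1/4}\log m$.*

**Proof.** See Appendix C. □

Thus an oracle that reveals the windows is asymptotically worthless in every decision problem with bounded loss, as soon as this bound tends to zero.

### 3.3 Spacings as exponential responses

**Proposition 3** *We have $\Delta(\mathcal P_{n,m},\mathcal R_{n,m})\le C\sqrt{K+1}\,m^{1/2-\beta}$.*

**Proof.** We compare the two laws directly, given the cut points. In $\mathcal R_{n,m}$ the points on a regular interval have the predictable intensity $nf(\xi(x))$. Here $\xi(x)$ is the last point before $x$, or $a_j$ if there is none. With $z(x)=\log f(\xi(x))-\log f(x)$, the Kullback-Leibler divergence of the Poisson law from this law is

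$$E\int_{\mathbb R\setminus W}nf(x)\left[e^{z(x)}-1-z(x)\right]dx,$$

the expectation being under the Poisson law.

The difference $w$ between the ranks of $x$ and $\xi(x)$ is a standard exponential variable, truncated at the left end of the interval. Both $D(x)$ and $D(\xi(x))$ are at least $m$, and $D(x)\le(1+w)D(\xi(x))$. Hence (A1) gives

$$|z(x)|\le L\left[w(1+w)/D(x)\right]^\beta\quad\text{and}\quad|z(x)|\le L(1+w/m).$$

As $e^z-1-z\le z^2e^{|z|}$, the expression in brackets in the integral has expectation at most $CD(x)^{-2\beta}$. The divergence is therefore at most $C(K+1)\int_m^\infty t^{-2\beta}dt$. Pinsker's inequality concludes the proof. □

## 4 From the sample to white noise

### 4.1 The transform on a single cell

Consider a Poisson process on a compact interval $I$. For a dyadic subinterval $J$ of $I$, let $J^-$ and $J^+$ be its halves and $N_J$ its number of points. The Haar basis on $I$ consists of $\varphi=|I|^{-1/2}1_I$ and the functions $\psi_J=|J|^{-1/2}(1_{J^+}-1_{J^-})$.

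Let $B_N$ be the distribution function of $\mathrm{Bin}(N,1/2)$. With independent uniform variables $U$ and $U_J$ on $(0,1)$, define, following Brown et al. [2004],

$$Z_0=2\sqrt{N_I+U},\qquad Z_J=\Phi^{-1}\big((1-U_J)B_{N_J}(N_{J^+}-1)+U_JB_{N_J}(N_{J^+})\big).\tag{3}$$

No information is lost. The formulas $N_I=\lfloor Z_0^2/4\rfloor$ and $N_{J^+}=B_{N_J}^{-1}(\Phi(Z_J))$ return all counts, and hence the points.

**Lemma 2** *Let the process have intensity $\nu$, with $\lambda=\int_I\nu\ge1$ and*

$$|\log\nu(x)-\log\nu(x')|\le L'\lambda^{-1/2}\left(|x-x'|/|I|\right)^\beta\quad\text{on } I.$$

*Then the Kullback-Leibler divergence of the law of (3) from the law of the Haar coefficients of $2\sqrt\nu\,dx+dB$ is at most $C/\lambda$, where $C$ depends only on $L'$ and $\beta$.*

**Proof.** See Appendix D. □

### 4.2 Choosing the cells

By (A1), a cell at rank distance $t$ from the nearest singular level satisfies the condition of Lemma 2 if its size is of order $t^\alpha$. The corresponding length is unknown, as the class contains densities of all heights. We predict it from the scaling coefficient $Z_0$ of the previous cell, which is available in both experiments.

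Put $t_1=m$, $\lambda_i=t_i^\alpha$ and $t_{i+1}=t_i+\lambda_i$. Each regular interval is covered from both ends, in rounds $i=1,2,\dots$ The part not yet covered is called the *gap*, and each end of the gap carries a bandwidth.

1. The initial bandwidth at an end is its distance to the $\lceil\lambda_1\rceil$-th nearest point in the adjacent window. It is set to one if there is no such point.
2. If the length of the gap is at most three times the larger bandwidth, or if $i=n$, the gap becomes the last cell.
3. Otherwise, cut off a cell at each end, with length equal to the bandwidth $h$ at that end. Replace $h$ by $4h\lambda_{i+1}/Z_0^2$, where $Z_0$ is the scaling coefficient of that cell, and return to step 2.

In $\mathcal P_{n,m}$ the coefficients of a cell are computed by (3). In $\mathcal H_{n,m}$ they are the Haar coefficients of $dY$. Each cell is fixed before the data inside it are inspected.

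**Proposition 4** *We have $\Delta(\mathcal P_{n,m},\mathcal H_{n,m})\le C\sqrt{K+1}\,m^{-\kappa}$.*

**Proof.** See Appendix E. □

## 5 Limits of the Gaussian approximation

The first result shows that no other pair of maps between $\mathcal E_n$ and $\mathcal H_{n,m}$ improves on the order obtained above.

**Proposition 5** *We have $\Delta(\mathcal E_n,\mathcal H_{n,m})\ge c\min\{1,\sqrt{K+1}\,m^{-\kappa}\}$.*

**Proof.** See Appendix F. □

The second shows that the Poisson part is needed even when only the position of a pole is unknown. It reflects the Poisson limit found by Ibragimov and Has'minskii [1981]. A Gaussian shift experiment is a white noise model whose drift depends on the parameter in an arbitrary way.

**Proposition 6** *Let $0<p<1$ and $f_\tau(x)=c_\tau|x-\tau|^{-p}$ on $[0,1]$, with parameter $\tau\in[1/4,3/4]$. Then $\liminf_n\Delta(\mathcal E_n,\mathcal G_n)>0$ for every sequence of Gaussian shift experiments $\mathcal G_n$.*

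**Proof.** Take $\tau_0=1/2$ and $\tau_1=\tau_0+n^{-1/(1-p)}$, so that $c_{\tau_1}/c_{\tau_0}=1+o(1/n)$. Write $w_i(y)=|y-i|^{-p}$ and substitute $x=\tau_0+n^{-1/(1-p)}y$. For $0<t<1$, the Hellinger transform $\left(\int f_{\tau_0}^{1-t}f_{\tau_1}^t\right)^n$ then converges to

$$\rho(t)=\exp\left(-c_{\tau_0}\int_{\mathbb R}\left[(1-t)w_0+tw_1-w_0^{1-t}w_1^t\right]dy\right).$$

The integral is finite, since its integrand is $O(|y|^{-p-2})$ at infinity. The fourth derivative of $\log\rho$ equals $c_{\tau_0}\int w_0^{1-t}w_1^t\log^4(w_1/w_0)$, which is positive.

Two Gaussian shifts have a Hellinger transform of the form $\exp(-t(1-t)\delta^2/2)$. Hellinger transforms do not decrease under Markov kernels, and they are uniformly continuous in total variation. If $\Delta(\mathcal E_n,\mathcal G_n)\to0$ along a subsequence, then $\log\rho$ would therefore be quadratic, which is a contradiction. □

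## 6 Concluding discussion

On the class of Definition 1, the reformulation of density estimation as a regression with exponential responses is correct for all decision problems with bounded loss, provided that small windows of observations are kept in their original form. For a bounded number of singularities, the windows may contain any unboundedly growing number of observations, up to order $n^{1/3}$. For the white noise version, Theorem 1 gives the exact trade-off between the number of singularities and the size of the windows.

In the upper bound, (A2) is used only in Lemma 1. It cannot simply be dropped. A jump of height $n^{-2}$ in an otherwise uniform density cannot be located from the sample, whereas the windows would reveal its position.

The results concern the experiments and their optimal procedures. They do not analyse the particular threshold estimator of Jansen [2023]. Singularities that cluster or fade at fine scales, faster rates for $\beta>1$, and singular curves in higher dimensions are not treated here.

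## Appendices

We write $H^2(f,g)=\int(\sqrt f-\sqrt g)^2$. The total variation distance is at most $H$, while $H^2$ is subadditive over products and is at most the Kullback-Leibler divergence $\mathrm{KL}$. Since probabilities are at most one, an upper bound on a probability may always be replaced by its square root.

### A Proof of Proposition 1

We use the following result [Baraud and Birgé, 2016, 2018]. For every $S\ge1$ there is a density estimator $\hat f$, based on $n'\ge2$ independent observations, such that for every density $f$ on $\mathbb R$,

$$EH^2(f,\hat f)\le C\Big[\inf_gH^2(f,g)+S\log^3(n')/n'\Big].$$

The infimum runs over all densities that are step functions with at most $S$ steps, and $C$ is absolute.

On both sides of each singular level, cut the line at the rank distances $r_1=1$ and $r_{i+1}=r_i+r_i^\alpha$, stopping halfway to the next level. This gives at most $C(K+1)n^{1-\alpha}$ cells. The cell starting at distance $r_i$ has probability at most $r_i^\alpha/n$. By (A1), $\log f$ oscillates on it by at most $Lr_i^{-\alpha/2}$. Replacing $f$ by its mean on that cell therefore costs at most $C/n$ in $H^2$. The cells adjacent to a singular level have probability $1/n$ each, and there we replace $f$ by zero. Normalising at most doubles $H$. With $n'=\lfloor n/2\rfloor$ we obtain

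$$EH^2(f,\hat f)\le C(K+1)n^{-\alpha}\log^3n .$$

Given a sample of size $n$, draw an independent Poisson variable $N$ with mean $n$. Discard the last $n-N$ observations if $N\le n$, and otherwise append $N-n$ draws from $\hat f$. Given $N$ and the sample, the error in total variation is at most $|N-n|^{1/2}H(f,\hat f)$. Its expectation is at most $\big(\sqrt n\,EH^2(f,\hat f)\big)^{1/2}$, which is the stated bound.

In the other direction, put the Poisson points in random order, and discard or append points in the same way. The estimator is available unless $N<n'$, which has probability at most $e^{-cn}$.

### B Proof of Lemma 1

The ranks $V_i=nF(X_{(i)})$ form a Poisson process of rate one on $[0,n]$. Fix an integer $A\ge6$ such that $6L\,(6/(A-3))^\beta<\gamma/4$.

For $b\in\mathcal B$, call an interval $(v,v']\subset[0,n]$ of length at most $6b$ *relevant* if it lies within distance $(2A+3)b$ of some $\sigma_j$, or if $b=b^*$. Let $\Omega$ be the event that, for all $b\in\mathcal B$, the number of points in each relevant interval differs from its length by at most $\gamma b/4$.

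For $b<b^*$, each relevant interval lies in one of $C(K+1)$ fixed intervals of length at most $12b$. For $b=b^*$, $C\sqrt n$ such intervals suffice. Doob's inequality for the exponential Poisson martingale gives

$$P(\Omega^c)\le C(K+1)\sum_{b\in\mathcal B}e^{-cb}+C\sqrt n\,e^{-c\sqrt n}\le C(K+1)e^{-c\sqrt m}.$$

From now on we work on $\Omega$. Write $I(i,b)$ for the interval in (2).

*The indices $i_1,\dots,i_k$ are persistent.* On either side of $\sigma_j$ there are fewer than $2b$ points within distance $b$, and more than $2b+1$ points within distance $3b$. So $I(i_j,b)$ is defined, it contains $[Q(s_j-b/n),Q(s_j+b/n)]$, and its ranks are within $3b$ of $\sigma_j$. On this interval, $\mathsf N-nF$ differs from a constant by at most $\gamma b/4$. By (A2), the left side of (2) is at least $3\gamma b/4$.

*Every persistent index is close to some $i_j$.* Suppose that $i$ is persistent and $D(X_{(i)})\ge Ab_*$. Take the largest $b\in\mathcal B$ with $Ab\le D(X_{(i)})$. Then either $b=b^*$ or $D(X_{(i)})<2Ab$, so all subintervals of $(V_i-3b,V_i+3b]$ are relevant. As before, the ranks in $I(i,b)$ are within $3b$ of $V_i$.

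By (A1), $\log f$ oscillates on $I(i,b)$ by at most $\omega=L(6/(A-3))^\beta$. Comparing $F$ with a line whose slope is the minimum of $f$ on this interval gives

$$nR(F;I(i,b))\le6b\,\omega<\gamma b/4 .$$

Hence $R(\mathsf N;I(i,b))<\gamma b/2$, which contradicts (2).

It follows that $|V_i-\sigma_j|<Ab_*$ for some $j$, and so $|i-i_j|\le2Ab_*\le C\sqrt m$. For large $m_0$ we have $4Ab_*<b^*$. The requirement $2b^*<i\le N-2b^*$ then excludes $j=0$ and $j=k+1$. Finally, $\sigma_{j+1}-\sigma_j\ge20b^*$ implies $i_{j+1}-i_j\ge15b^*$. Exactly one index is therefore retained near each of $i_1,\dots,i_k$.

### C Proof of Proposition 2

One deficiency is zero, because the cut points can be ignored. For the other, extend the process of ranks to a Poisson process on the whole line. The first $\lceil3m\rceil$ spacings on a given side of $\sigma_j$, counted from $\sigma_j$ itself, are independent standard exponentials.

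By Bernstein's inequality and a union bound, the following holds outside an event of probability $C(K+1)/m$. For all $j$, on both sides and for all $l$, every sum of $l$ consecutive spacings among these differs from $l$ by at most $C\sqrt l\log m$.

Fix data for which this property and the conclusion of Lemma 1 hold. On the rank scale, the $b$ blocks used to imitate $a_j$ have lengths $b\,[1+O(m^{-1/4}\log m)]$. They tile an interval whose ends are within $C\sqrt m\log m$ of $\sigma_j+m$ and $\sigma_j+2m$. On each block, the rank of the simulated point has density

$$\frac1b\cdot\frac{q(v/n)}{\int_{\text{block}}q(w/n)\,dw}=\frac1m\left[1+O(m^{-1/4}\log m)\right],$$

because $\log q$ oscillates there by at most $Cm^{-\beta/2}\le Cm^{-1/4}$.

The rank of $a_j$ is uniform on $[\sigma_j+m,\sigma_j+2m]$. The two laws thus satisfy $H^2\le Cm^{-1/2}\log^2m$, and the same holds for $a_j'$. Given the data, the simulated points are independent. Their joint law is therefore within $C\sqrt{K+1}\,m^{-1/4}\log m$ in total variation of the law of the cut points, which does not depend on the data. Averaging over the data and adding the two exceptional probabilities completes the proof.

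### D Proof of Lemma 2

The Haar coefficients of the white noise are independent normal variables with variance one and with means $\theta_0=2\int\sqrt\nu\,\varphi$ and $\theta_J=2\int\sqrt\nu\,\psi_J$. We apply the chain rule for $\mathrm{KL}$, from coarse to fine.

*The scaling coefficient.* Let $T=N_I+U$. For $y\ge-1$ we have

$$\sqrt{1+y}=1+y/2-y^2/8+y^3/16+O(y^4).$$

Taking $y=T/\lambda-1$ gives $EZ_0=2\sqrt\lambda\,[1+1/(8\lambda)+O(\lambda^{-2})]$. As $EZ_0^2=4\lambda+2$, we find $\mathrm{var}(Z_0)=1+O(1/\lambda)$. The hypothesis on $\nu$ gives $\theta_0=2\sqrt\lambda\,[1+O(1/\lambda)]$. Hence $E(Z_0-\theta_0)^2\le1+C/\lambda$.

The entropy of $N_I$ is $\frac12\log(2\pi e\lambda)+O(1/\lambda)$ [Evans and Boersma, 1988]. The differential entropy of $Z_0$ equals this quantity minus $\frac12E\log T$, and $E\log T\le\log(\lambda+1/2)$. It is therefore at least $\frac12\log(2\pi e)-C/\lambda$. Together with the second moment bound, this shows that the divergence of the law of $Z_0$ from $N(\theta_0,1)$ is at most $C/\lambda$.

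*An inequality.* For positive densities $p_1,p_2$ and any constant $c_0$,

$$\mathrm{KL}(p_1,p_2)\le2\int\left[\log(p_1/p_2)-c_0\right]^2(p_1+p_2).\tag{4}$$

Indeed, the sum of the two divergences equals $\int[\log(p_1/p_2)-c_0](p_1-p_2)$. By the Cauchy-Schwarz inequality, this is at most $H(p_1,p_2)$ times the square root of the right side of (4). It remains to use $H^2\le\mathrm{KL}$.

*The detail coefficients.* Let $|J|=2^{-l}|I|$, $\lambda_J=\int_J\nu$ and $\omega=L'\lambda^{-1/2}2^{-l\beta}$. Then $\log\nu$ oscillates on $J$ by at most $\omega$, with $\omega\le L'$ and $\lambda_J\omega^2\le L'^2$. Put $\eta=\log(\lambda_{J^+}/\lambda_{J^-})$, so that $|\eta|\le\omega$.

Write $\lambda_{J^\pm}=\lambda_J(1\pm y)/2$. Taylor expansions give $\eta=2y+O(\omega^2)$ and $\theta_J=\sqrt{\lambda_J}\,[y+O(\omega^2)]$. Consequently,

$$|\theta_J|\le C,\qquad\big|\theta_J-\eta\sqrt{\lambda_J}/2\big|\le C\omega .$$

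The earlier coefficients determine $N=N_J$. Given them, $N_{J^+}$ is $\mathrm{Bin}(N,(1+y)/2)$. With $k(z)=B_N^{-1}(\Phi(z))$, the conditional density of $Z_J$ with respect to $N(0,1)$ is

$$(1+y)^{k(z)}(1-y)^{N-k(z)}.\tag{5}$$

Its log density with respect to $N(\theta_J,1)$ is thus a constant plus $\eta\,[k(z)-N/2]-\theta_Jz$. Tusnády's inequality [Bretagnolle and Massart, 1989] states that

$$\big|k(z)-N/2-\sqrt N z/2\big|\le1+z^2/8 .$$

The nonconstant part of the log density is therefore bounded in absolute value by

$$C\omega\big(1+|\sqrt N-\sqrt{\lambda_J}|\big)(1+z^2).$$

Under $N(\theta_J,1)$, the mean of $(1+z^2)^2$ is at most $C$. Under the conditional law of $Z_J$ it is at most $Ce^{N\omega^2}$. This follows from the Cauchy-Schwarz inequality, since (5) has second moment $(1+y^2)^N$ under $N(0,1)$, and $|y|\le\omega$. By (4), the conditional divergence is at most

$$C\omega^2\big[1+(\sqrt N-\sqrt{\lambda_J})^2\big]e^{N\omega^2}.$$

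As $N$ is Poisson with mean $\lambda_J$, we have $E(\sqrt N-\sqrt{\lambda_J})^4\le C$ and $Ee^{2N\omega^2}=\exp[\lambda_J(e^{2\omega^2}-1)]\le C$. The expected conditional divergence is thus at most $C\omega^2$. Summation over $J$ gives $C\lambda^{-1}\sum_{l\ge0}2^{l(1-2\beta)}$, which is at most $C/\lambda$ because $\beta>1/2$.

### E Proof of Proposition 4

The *record* of an experiment consists of the cut points, the points in the windows, and the coefficients of the successive cells. Each cell is the same function of the earlier entries in both experiments. The original data can be recovered from the record without knowing $f$, by inverting (3) or by summing the Haar series. It therefore suffices to bound the total variation distance between the two records.

A cell is determined by data outside it. By independence of increments, the data inside it, given the earlier entries, are still a Poisson process with intensity $nf$, or white noise with drift $2\sqrt{nf}$.

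Call the state at the start of round $i$ *good* if

- (G1) each end $x$ of the gap and its bandwidth $h$ satisfy $\lambda_i/2\le nf(x)h\le2\lambda_i$;
- (G2) $D\ge t_i/4$ throughout the gap;
- (G3) the gap has size at least $\lambda_i/8$.

*Cells chosen in a good state.* Let $I$ be a subinterval of the gap that shares an end $x$ with it and satisfies $nf(x)|I|\le6\lambda_i$. By (A1) and (G2), on any part of the gap of size at most $7\lambda_i$, the oscillation of $\log f$ is at most $28L\lambda_i^{-1/2}\le1/10$. As $6e^{1/10}<7$, an interval growing from $x$ cannot reach size $7\lambda_i$ within $I$. So $nF(I)\le7\lambda_i$, and (A1) gives

$$|\log f(y)-\log f(y')|\le28L\lambda_i^{-1/2}\left(|y-y'|/|I|\right)^\beta\le1/10\quad\text{on }I.\tag{6}$$

By (G1), this applies to the cells of step 3, whose sizes therefore lie between $\lambda_i/4$ and $3\lambda_i$. It also applies to a last cell whose length is at most three times the larger bandwidth, taking for $x$ the end with that bandwidth. By (G3), this cell has size at least $\lambda_i/8$. Round $n$ is never reached through good states, since each round removes a size greater than one. By Lemma 2, every cell chosen after good states only contributes a conditional divergence of at most $C/\lambda_i$.

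*Good states persist.* Suppose that step 3 is carried out in a good state. Both ends advance by at least $\lambda_i/4$ in rank, so (G2) holds in the next round. The remaining gap contains an interval adjacent to the longer cell and of the same length. Applying (6) to their union shows that this interval has size at least $\lambda_i/4\ge\lambda_{i+1}/8$, which is (G3).

If a cell $I$ satisfies $|Z_0^2/4-nF(I)|\le nF(I)/4$, then (6) shows that the updated bandwidth satisfies (G1). In the Poisson experiment $Z_0^2/4=N_I+U$. By Chebyshev's inequality, the next state fails to be good with conditional probability at most $C/\lambda_i$.

*The initial state.* Conditions (G2) and (G3) hold by the definition of the cut points. Except with probability $C/\lambda_1$, the point used in step 1 exists and is at a rank distance between $3\lambda_1/4$ and $5\lambda_1/4$ from the cut point. Between these two points $D\ge m/2$, so $\log f$ oscillates by at most $1/10$. This gives (G1).

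*Summation.* Since $t_{i+1}\le2t_i$,

$$\sum_i\frac1{\lambda_i}=\sum_i\frac{t_{i+1}-t_i}{t_i^{2\alpha}}\le C\int_m^\infty t^{-2\alpha}dt\le Cm^{-2\kappa}.$$

Stop both records at the first state that is not good. This rule depends on $f$, but it is used only in the analysis. By the chain rule, the divergence between the stopped records is at most $C(K+1)m^{-2\kappa}$. The probability that the Poisson record is stopped satisfies the same bound. Whenever two stopped records agree and have not been stopped early, the full records agree as well. Pinsker's inequality completes the proof.

### F Proof of Proposition 5

The class grows with $K$, so we may assume that $K+1\le m^{2\kappa}$. For large $m_0$, the bound of Proposition 1 is an arbitrarily small multiple of $\sqrt{K+1}\,m^{-\kappa}$. It thus suffices to prove that $\Delta(\mathcal P_n,\mathcal H_{n,m})\ge c\sqrt{K+1}\,m^{-\kappa}$ on a subfamily.

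*The subfamily.* Let $f_0$ take the values $1$ and $2$ alternately on $K+1$ adjacent intervals of equal probability. At each jump, the left side of (A2) equals $r/6$. On the rank scale of $f_0$, divide each of the zones $[\sigma_j+3m,\sigma_j+4m]$, $j=0,\dots,K$, into $\lceil m^{1-\alpha}\rceil$ cells of equal length $\ell\asymp m^\alpha$. Let $M$ be the total number of cells, and put $\varepsilon=\ell^{-1/2}$. Then

$$\sqrt M\,\varepsilon\asymp\sqrt{K+1}\,m^{-\kappa}.$$

Fix a function $g$ on $[0,1]$ that vanishes at both ends, has a small Lipschitz constant $L_g$, and satisfies $\int g=0$ and $\int g^3\ne0$. For $\theta\in\{0,1\}^M$, let $f_\theta=f_0\,(1+\varepsilon\theta_ig_i)$ on cell $i$, where $g_i$ is $g$ rescaled to that cell. Elsewhere, let $f_\theta=f_0$.

For two points between the same singular levels, with ranks differing by $w$, the values of $\log f_\theta$ differ by at most

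$$CL_g\,\varepsilon\,(w/\ell)^\beta\le CL_g\,(w/m)^\beta .$$

The difference is zero unless one of the points has $D\le4m$. So (A1) holds if $L_g$ is small enough. The left side of (A2) is at least $r/(6(1+\varepsilon))-\varepsilon r\ge r/10$. Hence $f_\theta\in\mathcal F_{n,K}$.

The laws of the cut points and of the data outside the zones do not depend on $\theta$, and the zones always lie in the regular intervals. On this subfamily, $\mathcal P_n$ is thus equivalent to a product of $M$ copies of a binary Poisson experiment, and $\mathcal H_{n,m}$ to a product of $M$ copies of a binary Gaussian experiment. We label these binary experiments by $P$ and $G$.

*A single cell.* Let $\Lambda$ be the log-likelihood ratio of $\theta_i=1$ against $\theta_i=0$. For purely imaginary $z$, its characteristic functions $\chi(z)=E_0e^{z\Lambda}$ have the exponents

$$\log\chi_P(z)=\varepsilon^{-2}\int\left[(1+\varepsilon g)^z-1\right],\qquad\log\chi_G(z)=2z(z-1)\,\varepsilon^{-2}\int\big(\sqrt{1+\varepsilon g}-1\big)^2 .$$

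As $\varepsilon\to0$, both tend to $\frac12z(z-1)\int g^2$. Taylor's formula gives, uniformly in $z$,

$$\log\chi_P(z)-\log\chi_G(z)=\frac{\varepsilon}{12}\,z(z-1)(2z-1)\int g^3+O\big(\varepsilon^2(1+|z|)^4\big).$$

Both exponents have nonpositive real part. So $(\chi_P-\chi_G)/\varepsilon$ is bounded by $C(1+|z|)^4$, and it converges pointwise to a nonzero Schwartz function. By Fourier inversion, there is a smooth function $\zeta$ with compact support in $(0,\infty)$ such that, for small $\varepsilon$, the values of $E_0\zeta(e^\Lambda)$ in the two experiments differ by at least $c\varepsilon$.

Let $e(\pi)$ be the Bayes error probability when $\theta_i=0$ has prior probability $\pi$. We have

$$\zeta(y)=-\int_0^\infty\zeta''(t)\min(y,t)\,dt,\qquad E_0\min(e^\Lambda,t)=(1+t)\,e\!\left(\frac t{1+t}\right).$$

Hence $|e_P(\pi)-e_G(\pi)|\ge c\varepsilon$ for some $\pi$ in a fixed compact subset of $(0,1)$. For this $\pi$ we also have $c\le e_G(\pi)\le1/2$, because the Gaussian shift is bounded.

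*All cells together.* Give the $\theta_i$ independent priors with this $\pi$. Consider guessing $\theta$, with loss one if more than $t$ coordinates are wrong and loss zero otherwise. The coordinates remain independent given the data, so the coordinatewise Bayes rule is optimal. The Bayes risk is $P(\mathrm{Bin}(M,e)>t)$, with $e=e_P(\pi)$ or $e=e_G(\pi)$.

Take $t=\lfloor Me_G(\pi)\rfloor$. This risk is increasing in $e$, with derivative $M\,P(\mathrm{Bin}(M-1,e)=t)$. By the local limit theorem, the derivative is at least $c\sqrt M$ when $|e-e_G(\pi)|\le M^{-1/2}$. The two Bayes risks therefore differ by at least $c\min(1,\sqrt M\varepsilon)$. For a loss with values in $[0,1]$, this difference is a lower bound on the Le Cam distance. □
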